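\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\slt}{slt}
\DeclareMathOperator{\ut}{ut}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sdp}{sdp}
\DeclareMathOperator{\vect}{vec}

\title{Limits of rigorous componentwise perturbation bounds\\ for the LU factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how closely a rigorous bound computable in polynomial time can approach the worst-case change, in the Frobenius norm, of the LU factors of an $n\times n$ matrix under perturbations $|E|\le\eps|L||U|$. Let $\chi=\||L^{-1}||L|\|_F\,\||U||U^{-1}|\|_F$. For small $\eps$, the bounds of Li and Wei can be too large by a factor of order $n$. If $\chi^2\eps\le\tau\le1/4$, we give a bound within a factor $\sqrt{\pi/2}+O(\tau)$ of the worst case, and every factor below $\sqrt{\pi/2}$ is NP-hard, even near the identity matrix. If only $\chi^p\eps\le1/4$ with $1<p<2$, a polynomial factor is achievable, but every constant factor is NP-hard. Under the condition $\chi\eps<1/4$ of Chang and Stehl\'e, the factor $n^{O(n)}$ is achievable and $2^{n^{1-\delta}}$ is NP-hard for each $\delta>0$. For $L$ with multipliers bounded by one, these become $n^{O(\sqrt n)}$ and $2^{n^{1/2-\delta}}$. Without any complexity assumption, no constant multiple of the first-order bounds of Li and Wei is valid under $\chi^p\eps\le1/4$ if $1\le p<2$.
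\end{abstract}

\section{INTRODUCTION}

Let $L$ be unit lower triangular and $U$ nonsingular upper triangular, both real and of order $n\ge2$, and put $A=LU$. Absolute values and inequalities of matrices are taken entrywise. If $L$ and $U$ were computed by Gaussian elimination, then the input matrix was $A+E$ with
\begin{equation}\label{eq:E}
|E|\le\eps W,\qquad W=|L||U|,
\end{equation}
where $\eps$ is about $n$ times the unit roundoff \cite[Theorem 9.3]{Higham}. Write the exact factorization of the input as $A+E=(L+\Delta L)(U+\Delta U)$, and let
\[
\omega_L=\max_{|E|\le\eps W}\|\Delta L\|_F,\qquad
\omega_U=\max_{|E|\le\eps W}\|\Delta U\|_F .
\]
A \emph{rigorous bound} for $L$ is a number $\beta\ge\omega_L$. We call it \emph{$\gamma$-tight} if also $\beta\le\gamma\,\omega_L$, and similarly for $U$.

Rigorous bounds for the LU factors go back to Barrlund \cite{Barrlund} for normwise perturbations and to Sun \cite{Sun} for componentwise ones. Series expansions of the factors were studied by Dopico and Molera \cite{DM}. For the class \eqref{eq:E}, Chang \cite{Chang} gave first-order bounds, and Chang and Stehl\'e \cite{CS} gave rigorous bounds under a condition that, in the Frobenius norm, reads
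\begin{equation}\label{eq:CS}
\chi\eps<\tfrac14,\qquad \chi=\big\||L^{-1}||L|\big\|_F\,\big\||U||U^{-1}|\big\|_F .
\end{equation}
Li and Wei \cite[Theorem 3.2]{LW} then obtained rigorous bounds from sharper first-order constants $a$ and $b$, which are recalled in Section 2. They showed that their first-order bounds are attained when the error is measured by its largest entry. They also noted that their hypothesis may be more restrictive than \eqref{eq:CS}. This leaves two questions: how far can $a$ and $b$ be lowered in the Frobenius norm, and can bounds of this quality be had under \eqref{eq:CS}?

In this paper we answer both. The constants can be lowered by a factor of order $n$, and by no more. They also cease to control the error under \eqref{eq:CS}, already for $n=11$. More generally, Table 1 shows what any efficient method can achieve. The input consists of rational $L$, $U$ and $\eps$ written in binary. The parameters $\delta>0$, $p$ and $\tau\in(0,1/4]$ are fixed, and ``NP-hard'' means that a polynomial-time algorithm would imply $\mathrm P=\mathrm{NP}$.

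\begin{center}
Table 1: Tightness factors $\gamma$ of rigorous bounds.\\[4pt]
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}\hline
Condition & Factor & Polynomial time & NP-hard\\\hline
$\chi^2\eps\le\tau$ & $L$, $U$ & $\sqrt{\pi/2}\,\frac{1+4\tau}{1-\tau}+\delta$ & $\sqrt{\pi/2}-\delta$\\
$\chi^p\eps\le\tau$, $1<p<2$ & $L$, $U$ & $n^{O(1/(p-1))}$ & every constant\\
$\chi\eps\le\tau$ & $L$, $U$ & $n^{O(n)}$ & $2^{n^{1-\delta}}$\\
$\chi\eps\le\tau$, all $|l_{ij}|\le1$ & $L$ & $n^{O(\sqrt n)}$ & $2^{n^{1/2-\delta}}$\\\hline
\end{tabular}
\end{center}

Thus constant factors become intractable exactly when the exponent of $\chi$ drops below $2$. The last row covers the factorizations produced by partial pivoting. The lower bounds in the first two rows, and the one for $U$ in the third row, also hold with all $|l_{ij}|\le1$.

The closest hardness results we know concern enclosures for interval linear systems, due to Rohn and Kreinovich \cite{RK} and to Kreinovich and Lakeyev \cite{KL}. There the radii of the entries are part of the input. Here they are dictated by the factors, and the instances must satisfy a prescribed relation between $\eps$ and $\chi$. A different hard problem in Gaussian elimination, finding a row ordering without growth, is treated by Shah and Urschel \cite{SU}. The constant $\sqrt{\pi/2}$ comes from the little Grothendieck problem \cite{Nesterov,BRS}.

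Section 2 fixes notation and expands the errors in series. Section 3 derives the bounds in the third column of Table 1. Sections 4 and 5 construct the examples for small and for larger perturbations, respectively, and Section 6 concludes.

\section{NOTATION AND PRELIMINARIES}

We write $\slt(X)$ and $\ut(X)$ for the strictly lower and the upper triangular part of $X$, and $\rho(X)$ for its spectral radius. Further, $e_k$ is a coordinate vector, $\one$ is the vector of ones, $P_k=\diag(I_k,0)$, and $\|M\|_{\infty\to r}=\max_{|x|\le\one}\|Mx\|_r$. The subscript $L$ or $U$ is omitted from statements that hold for both factors. Put
\[
F=L^{-1}EU^{-1},\qquad G_L=|L^{-1}||L|,\qquad G_U=|U||U^{-1}|,\qquad G=G_LG_U .
\]
Then $|F|\le\eps G$ and $\|G\|_F\le\chi$. Also $\chi\ge n$, since $G_L\ge I$ and $G_U\ge I$.

The linear parts of $\Delta L$ and $\Delta U$ are $\mathcal L(E)=L\slt(F)$ and $\mathcal U(E)=\ut(F)U$. Let $Y_L$ and $Y_U$ be the matrices of these maps acting on $\vect(E)$. The optimal first-order constants are
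\[
\kappa_L=\max_{|E|\le W}\|\mathcal L(E)\|_F,\qquad \kappa_U=\max_{|E|\le W}\|\mathcal U(E)\|_F,
\]
and those of Li and Wei are $a=\||Y_L|\vect(W)\|_2$ and $b=\||Y_U|\vect(W)\|_2$. Let $y_L=\||Y_L|\|_2$, $y_U=\||Y_U|\|_2$ and $c=by_L-ay_U$. Theorem 3.2 of \cite{LW} states that if
\begin{equation}\label{eq:LWcond}
|c|\eps<1\quad\text{and}\quad 4ay_U\eps<(1-c\eps)^2,
\end{equation}
then the perturbed factorization exists and
\begin{equation}\label{eq:LW}
\omega_L\le\frac{2a\eps}{1-c\eps},\qquad \omega_U\le\frac{2b\eps}{1+c\eps}.
\end{equation}
It also gives slightly smaller bounds, asymptotic to $a\eps$ and $b\eps$ as $\eps\to0$.

We use three known results. For a rational matrix $M$, define
\[
\sdp(M)^2=\min\{\operatorname{tr}\Gamma:\ \Gamma\text{ diagonal},\ \Gamma-M^TM\text{ positive semidefinite}\}.
\]
\begin{itemize}
\item[(F1)] (Nesterov \cite{Nesterov}.) We have $\|M\|_{\infty\to2}\le\sdp(M)\le\sqrt{\pi/2}\,\|M\|_{\infty\to2}$, and $\sdp(M)$ is computable in polynomial time to any fixed relative accuracy.
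\item[(F2)] (Bri\"et, Regev and Saket \cite[Theorem 1.3]{BRS}; see also \cite[Theorem 1.3]{BGGLT}.) Approximating $\|M\|_{\infty\to2}$ within any fixed factor below $\sqrt{\pi/2}$ is NP-hard.
\item[(F3)] (H\aa stad \cite{Hastad}.) Consider systems of equations $x_ix_jx_k=\pm1$, each in three distinct variables with values $\pm1$. The \emph{advantage} of an assignment is the fraction of equations satisfied minus the fraction violated. For each $\delta\in(0,1/2)$, it is NP-hard to distinguish maximum advantage at least $1-\delta$ from maximum advantage at most $\delta$.
\end{itemize}

Now assume $\chi\eps\le1/4$. Then $\|F\|_2\le1/4$, so $I+F=(I+X)(I+Y)$ with $X$ strictly lower and $Y$ upper triangular, and $\Delta L=LX$, $\Delta U=YU$. The vector $z=(I+Y)^{-1}e_k$ satisfies $P_kz=z$ and $(I+F)z=e_k+Xe_k$. Applying $P_k$ and $I-P_k$ gives $(I+P_kF)z=e_k$ and $Xe_k=(I-P_k)Fz$. In the same way, $y^T=e_k^T(I+X)^{-1}$ satisfies $y^T(I+FP_{k-1})=e_k^T$ and $e_k^TY=y^TF(I-P_{k-1})$. Hence
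\begin{equation}\label{eq:cols}
\begin{aligned}
\Delta L\,e_k&=L(I-P_k)F(I+P_kF)^{-1}e_k,\\
e_k^T\Delta U&=e_k^TF(I+P_{k-1}F)^{-1}(I-P_{k-1})U .
\end{aligned}
\end{equation}
Every entry of $\Delta L$ or $\Delta U$ therefore has the form
\begin{equation}\label{eq:f}
f(E)=u^TE(I+ZE)^{-1}v=\sum_{d\ge1}(-1)^{d-1}u^TE(ZE)^{d-1}v,
\end{equation}
where
\[
\begin{array}{llll}
u^T=e_i^TL(I-P_k)L^{-1}, & Z=U^{-1}P_kL^{-1}, & v=U^{-1}e_k & \text{for }(\Delta L)_{ik},\\[2pt]
u^T=e_k^TL^{-1}, & Z=U^{-1}P_{k-1}L^{-1}, & v=U^{-1}(I-P_{k-1})Ue_j & \text{for }(\Delta U)_{kj}.
\end{array}
\]
In both cases
\begin{equation}\label{eq:rho}
\rho(\eps|Z|W)\le\eps\rho(G)\le\tfrac14 .
\end{equation}

Let $\Phi_d^L$ and $\Phi_d^U$ be the matrices with the corresponding entries $|u|^TW(|Z|W)^{d-1}|v|$. The term of degree $d$ of the error is bounded entrywise by $\eps^d\Phi_d$. Each entry of $\Phi_1$ is the maximum of the corresponding linear term over $|E|\le W$. Thus $\|\Phi_1^L\|_F=a$, $\|\Phi_1^U\|_F=b$, and
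\begin{equation}\label{eq:an}
\kappa_L\le a\le n\kappa_L,\qquad \kappa_U\le b\le n\kappa_U .
\end{equation}

\begin{lemma}\label{lem:tail}
If $\chi\eps\le1/4$, then $\sum_{d>D}\eps^d\|\Phi_d\|_F\le4\kappa(\chi\eps)^{D+1}$ for every $D\ge1$.
\end{lemma}

\begin{proof}
It suffices to show $\|\Phi_d\|_F\le3\kappa\chi^d$. Put $N=L-I$. Since $\mathcal L(NU)=N$ and $\mathcal U(LU)=U$, we have $\kappa_L\ge\|N\|_F$ and $\kappa_U\ge\|U\|_F$. For $U$, the claim follows from $\Phi_d^U\le G^d|U|$. For $L$,
\[
\Phi_d^Le_k\le|L|(I-P_k)(GP_k)^de_k\le|L|\slt(G)G^{d-1}e_k .
\]
As $G_U$ is upper triangular, $\slt(G)\le(G_L-I)G_U$. Moreover,
\[
G_L-I=|L^{-1}N|+|L^{-1}||N|\le2G_L|N|.
\]
Hence $\||L|\slt(G)\|_F\le\|\slt(G)\|_F+\|N\|_F\|G\|_F\le3\|N\|_F\chi$, and the claim follows.
\end{proof}

\section{RIGOROUS BOUNDS AND THEIR TIGHTNESS}

Our bounds use the truncated sums
\[
\Sigma_D=\sum_{d=1}^D\eps^d\|\Phi_d\|_F .
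\]
We first show that cancellation can make the error smaller than a term of these sums by at most a factor $n^{O(d)}$. The argument is in the spirit of Rump's estimates by cycle products \cite{Rump}.

\begin{lemma}\label{lem:key}
Let $f$ be as in \eqref{eq:f}, and let \eqref{eq:rho} hold. Then, for every $d\ge1$,
\[
\eps^d|u|^TW(|Z|W)^{d-1}|v|\le3(4n^2)^d\max_{|E|\le\eps W}|f(E)| .
\]
\end{lemma}

\begin{proof}
Put $V=\eps W$. Give a sequence of positions $(i_1,j_1),\dots,(i_m,j_m)$, $m\ge1$, the weight
\[
w=|u_{i_1}|V_{i_1j_1}|Z_{j_1i_2}|V_{i_2j_2}\cdots V_{i_mj_m}|v_{j_m}| .
\]
The left-hand side is the sum of the weights of the $n^{2d}$ sequences of length $d$. By \eqref{eq:rho}, the weights tend to zero with the length, so some sequence maximizes $4^{-m}w$. Fix it, and assume $w>0$. It is enough to prove $\max|f|\ge4^{-m}w/3$.

For $s\le r$, the closed product $V_{i_sj_s}|Z_{j_si_{s+1}}|\cdots V_{i_rj_r}|Z_{j_ri_s}|$ is at most a diagonal entry of $(V|Z|)^{r-s+1}$. It is therefore at most $4^{-(r-s+1)}$. In particular the positions are distinct, since removing a closed product would shorten the sequence and increase its weight.

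Define a square matrix with rows $0,\dots,m$ and columns $1,\dots,m+1$ by
\[
C=\begin{bmatrix}\alpha^T&0\\ C_0&\zeta\end{bmatrix},\qquad
\alpha_s=u_{i_s},\quad (C_0)_{rs}=V_{i_rj_r}Z_{j_ri_s},\quad \zeta_r=V_{i_rj_r}v_{j_r}.
\]
Put $\pi_0=1$ and $\pi_s=|c_{01}c_{12}\cdots c_{s-1,s}|$, so that $\pi_{m+1}=w$, and let $\hat c_{rs}=c_{rs}\pi_r/\pi_s$. Then $\det\widehat C=\det C/w$ and $|\hat c_{r,r+1}|=1$. We claim that
\[
|\hat c_{rs}|\le4^{-|s-r-1|}.
\]
For $s\le r$, this is the bound on closed products. For $s>r+1$, deleting the positions $r+1,\dots,s-1$ leaves a sequence of weight $w|\hat c_{rs}|$, and the bound follows from maximality; the remaining entry $\hat c_{0,m+1}$ is zero. So the diagonal entries $\hat c_{r,r+1}$ of $\widehat C$ have modulus one, and the other entries of each row have absolute sum at most $2/3$. Gershgorin's theorem gives $|\det C|\ge3^{-m-1}w$.

For $x\in\{\pm1\}^m$, take $E=\sum_rx_rV_{i_rj_r}e_{i_r}e_{j_r}^T$ and $X=\diag(x)$. Then $|E|\le V$ and $f(E)=\alpha^T(I+XC_0)^{-1}X\zeta$. Therefore
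\[
f(E)\det(I+XC_0)=\pm\det\begin{bmatrix}\alpha^T&0\\ I+XC_0&X\zeta\end{bmatrix}.
\]
The right-hand side is affine in each $x_r$, and its coefficient of $x_1\cdots x_m$ is $\pm\det C$. Its modulus is thus at least $|\det C|$ for some sign vector. The nonzero eigenvalues of $XC_0$ are those of $ZE$, so $|\det(I+XC_0)|\le(5/4)^m$. Consequently $\max|f|\ge(4/15)^mw/3\ge4^{-m}w/3$.
\end{proof}

To truncate the series without assuming that its tail is small, we use a polynomial identity. Let $\phi$ be monic of degree at most $D$, with all zeros in $|z|\le1/4$. Then
\begin{equation}\label{eq:poly}
\frac1{1+z}=\psi(z)+\frac{\phi(z)}{\phi(-1)(1+z)},\qquad \deg\psi<D .
\end{equation}
The coefficients of $\phi$ have absolute sum at most $(5/4)^D$, and $|\phi(-1)|\ge(3/4)^D$. Division by $1+z$ shows that each coefficient of $\psi$ has modulus at most $(5/3)^D$. These preparations lead to the following theorem.

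\begin{theorem}\label{thm:upper}
Let $\chi\eps\le1/4$. For both factors and all $D\ge1$,
\begin{equation}\label{eq:sig}
\Sigma_D\le4n(4n^2)^D\omega .
\end{equation}
Moreover, the following hold.
\begin{itemize}
\item[(i)] If $\chi^2\eps\le\tau\le1/4$, then $(1-\tau)\kappa\eps\le\omega\le(1+4\tau)\kappa\eps$.
\item[(ii)] If $\chi^p\eps\le1/4$ with $p>1$, then $\omega\le2\Sigma_D$ for $D=\lceil1/(p-1)\rceil$.
\item[(iii)] In all cases, $\omega\le(5/3)^n\Sigma_n$.
\item[(iv)] If all $|l_{ij}|\le1$, then $\omega_L\le(2n)^{D+2}\Sigma^L_D$ for $D=\lceil\sqrt n\rceil$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{lem:key} gives $\eps^d\|\Phi_d\|_F\le3n(4n^2)^d\omega$. Summing over $d$ proves \eqref{eq:sig}.

(i) The upper bound is Lemma \ref{lem:tail} with $D=1$. For the lower bound, choose $E$ maximizing the linear term. Half the difference of the errors caused by $E$ and $-E$ contains only terms of odd degree. Hence $\omega\ge\kappa\eps-4\kappa(\chi\eps)^3\ge(1-\tau)\kappa\eps$.

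(ii) Since $D+1\le pD$, the tail in Lemma \ref{lem:tail} is at most $4\kappa\eps(\chi^p\eps)^D\le\kappa\eps\le\Sigma_1$.

(iii) In \eqref{eq:poly}, let $\phi$ be the characteristic polynomial of $ZE$. Then $(I+ZE)^{-1}=\psi(ZE)$, so the error is bounded entrywise by $(5/3)^n\sum_{d\le n}\eps^d\Phi_d$.

(iv) Put $\lambda=\|L^{-1}\|_2$, $F_k=P_kFP_k$ and $R_k=L(I-P_k)FP_k$. By \eqref{eq:cols}, $\Delta Le_k=R_k(I+F_k)^{-1}e_k$. Since $R_k=L(I-P_k)L^{-1}\mathcal L(E)P_k$ and $\|L\|_F\le n$, we have $\|R_k\|_2\le n\lambda\Sigma_1^L$.

Let $\Pi\le1$ be the product of the $D$ largest singular values of $F_k$. Because $\det L=1$, the same product for $L^{-1}$ is at most $\|L\|_2^{n-D}\le n^{n-D}$. Also
\[
\|EU^{-1}\|_2\le n\eps\|G_U\|_F\le n/\lambda .
\]
The product inequality for singular values \cite[Theorem 3.3.4]{HJ} now gives $\Pi\le n^n\lambda^{-D}$. Thus $\Pi\le\Pi^{1/D}\le n^D/\lambda$.

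We next use an argument from the convergence theory of GMRES \cite{Moret}. Run the Arnoldi process for $F_k$ and $e_k$ for $D$ steps, or until it terminates, with orthonormal vectors $q_j$. Let $\phi$ be the characteristic polynomial of the resulting Hessenberg matrix. Its zeros lie in $|z|\le\|F_k\|_2\le1/4$. If the process terminates, then $\phi(F_k)e_k=0$. Otherwise
\[
\|\phi(F_k)e_k\|_2=h_{21}\cdots h_{D+1,D}=\det\big([q_2,\dots,q_{D+1}]^TF_k[q_1,\dots,q_D]\big)\le\Pi .
\]
Apply \eqref{eq:poly} to $F_k$. The vector $R_k\psi(F_k)e_k$ is bounded entrywise by $(5/3)^D\sum_{d\le D}\eps^d\Phi_d^Le_k$. The remaining part of $\Delta Le_k$ has norm at most $(4/3)^{D+1}n^{D+1}\Sigma_1^L$. Combining the columns,
\[
\|\Delta L\|_F\le(5/3)^D\Sigma^L_D+(4/3)^{D+1}n^{D+3/2}\Sigma^L_1\le(2n)^{D+2}\Sigma^L_D. \qedhere
\]
\end{proof}

\begin{remark}\label{rem:alg}
The bounds in (ii)--(iv) are computable in polynomial time to any fixed relative accuracy. By \eqref{eq:sig}, their tightness factors are at most $8n(4n^2)^D$, $4n(7n^2)^n$ and $2(2n)^{3D+3}$, respectively.

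For (i), note that $\kappa_L=\|M\|_{\infty\to2}$ with $M=Y_L\diag(\vect W)$. Put $\hat\kappa_L=\sdp(M)$, and define $\hat\kappa_U$ likewise. By (F1), the bound
\[
\omega\le(1+4\tau)\hat\kappa\eps
\]
is $\sqrt{\pi/2}\,(1+4\tau)/(1-\tau)$-tight. This proves the third column of Table 1. The choice $\Gamma=\diag(|M^TM|\one)$ shows that $\hat\kappa_L\le a$, and similarly $\hat\kappa_U\le b$.
\end{remark}

\begin{remark}
The new constants can also be used under the hypothesis \eqref{eq:LWcond} of Li and Wei. Its second inequality is equivalent to $4by_L\eps<(1+c\eps)^2$, so \eqref{eq:LW} gives $y_L\|\Delta U\|_F\le(1+c\eps)/2$. From $\Delta L=\mathcal L(E)-\mathcal L(\Delta L\,\Delta U)$ we get $\|\Delta L\|_F\le\kappa_L\eps+\frac12(1+c\eps)\|\Delta L\|_F$. With the same argument for $U$, this yields
\[
\omega_L\le\frac{2\hat\kappa_L\eps}{1-c\eps},\qquad \omega_U\le\frac{2\hat\kappa_U\eps}{1+c\eps}.
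\]
These bounds never exceed \eqref{eq:LW}. Theorem \ref{thm:small} shows that they can be smaller by a factor of order $n$.
\end{remark}

\section{LOWER BOUNDS FOR SMALL PERTURBATIONS}

Fix a rational $\eta\in(0,1/4]$. Let $h$ be a power of $4$, let $H$ be an orthogonal matrix of order $h$ with entries $\pm h^{-1/2}$, and let $B$ have order $h$ and $\|B\|_2\le1$. For $n=5h$, put
\begin{equation}\label{eq:near}
L=\begin{bmatrix}I&&&&\\ \eta H&I&&&\\ 0&0&I&&\\ 0&0&0&I&\\ 0&\eta B&0&0&I\end{bmatrix},\qquad
U=\begin{bmatrix}I&0&\eta H&0&0\\ &I&0&0&0\\ &&I&\eta H&0\\ &&&I&0\\ &&&&I\end{bmatrix}.
\end{equation}
Then $\|L-I\|_2\le\eta$ and $\|U-I\|_2\le\eta$. The $(2,3)$ block of $W$ is $\eta^2\one\one^T$, and the rest of $W$ is $I+|L-I|+|U-I|$.

Let $|E|\le W$. The part of $E$ outside the $(2,3)$ block has Frobenius norm at most $\sqrt{(5+4\eta^2)h}$. Since $\|L\|_2\|L^{-1}\|_2\|U^{-1}\|_2\le20/9$, it contributes at most $6\sqrt h$ to $\|\mathcal L(E)\|_F$. If instead $E$ vanishes outside its $(2,3)$ block $X$, the nonzero blocks of $F$ are
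\[
F_{23}=X,\qquad F_{24}=-\eta XH,\qquad F_{53}=-\eta BX,\qquad F_{54}=\eta^2BXH .
\]
Then $\mathcal L(E)$ consists of the last two blocks and has norm $\eta\sqrt{1+\eta^2}\,\|BX\|_F$. Maximizing over each column of $X$ gives
\begin{equation}\label{eq:kap}
\Big|\kappa_L-\eta^3\sqrt{(1+\eta^2)h}\,\|B\|_{\infty\to2}\Big|\le6\sqrt h .
\end{equation}

The pair $(U^T,L^T)$ is also an LU factorization. Its map $\mathcal U$ sends $E^T$ to $\ut(F^T)L^T$, which is the transpose of $L$ times the lower triangular part of $F$, now including the diagonal. The computation above is unaffected by this change. So \eqref{eq:kap} holds for $\kappa_U$ of that pair, and we obtain the next theorem.

\begin{theorem}\label{thm:small}
Fix rational $\eta,\tau\in(0,1/4]$, and consider factors with $\|L-I\|_2\le\eta$ and $\|U-I\|_2\le\eta$.
\begin{itemize}
\item[(i)] For infinitely many $n$ there are such factors with $a\ge(\eta n/10)\kappa_L$, and such factors with $b\ge(\eta n/10)\kappa_U$. Thus the order $n$ in \eqref{eq:an} is sharp.
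\item[(ii)] For each constant $1\le\gamma<\sqrt{\pi/2}$, computing a $\gamma$-tight bound for $L$, or for $U$, is NP-hard. This holds for such factors even when both $\chi^2\eps\le\tau$ and \eqref{eq:LWcond} are satisfied.
\end{itemize}
\end{theorem}

\begin{proof}
By the transposition above, it suffices to treat $L$.

(i) Take $B=H$. Then $\|B\|_{\infty\to2}=\sqrt h$, so $\kappa_L\le2\eta^3h$ for large $h$. Each entry of $\eta^2HXH$ has maximum $\eta^4h$ over $|X|\le\eta^2\one\one^T$. Hence $a\ge\eta^4h^2$.

(ii) Pad a nonzero instance $M$ of (F2) with zeros to a square matrix whose order $q$ is a sufficiently large power of $4$. Scale it so that its largest entry has modulus $1/q$. Then $\|M\|_2\le1$. The matrix $B=I_{q^4}\otimes M$ satisfies
\[
\|B\|_{\infty\to2}=q^2\|M\|_{\infty\to2}\ge q .
\]
Use \eqref{eq:near} with $\eps=2^{-n}$. The quantities $\chi,a,b,y_L,y_U$ are bounded by polynomials in $n$, so both conditions on $\eps$ hold for large $q$. Theorem \ref{thm:upper}(i) and \eqref{eq:kap} give
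\[
\omega_L=(1+o(1))\,\eps\eta^3\sqrt{(1+\eta^2)h}\;q^2\|M\|_{\infty\to2}
\]
as $q\to\infty$, uniformly in $M$. The assertion follows from (F2).
\end{proof}

\section{LOWER BOUNDS FOR LARGER PERTURBATIONS}

We now construct factors whose error is dominated by one term of higher degree. The construction rests on the description of Gaussian elimination by paths in a graph \cite{RT}.

A \emph{network} is an acyclic directed graph on the vertices $1,\dots,\nu$, without parallel arcs. Some vertices, at least one, are \emph{marked}. Each arc is either \emph{fixed}, with a rational weight in $[-1,1]$, or \emph{free}, with its own variable weight $x_e\in[-1,1]$. Let $\mu$ be the number of free arcs. The weight of a path is the product of the weights of its arcs. An arc $j\to i$ \emph{ascends} if $i>j$ and \emph{descends} otherwise. A path from $j$ to $i$ is \emph{low} if $i>j$ and all its interior vertices are smaller than $j$. We say that the network has \emph{degree} $d\ge2$ if the following hold.
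\begin{itemize}
\item[(N1)] The head of a descending fixed arc is unmarked, and no fixed arc leaves it.
\item[(N2)] Two vertices are joined by at most one path of ascending fixed arcs. Such a path contains at most one marked vertex.
\item[(N3)] A low path containing a free arc either has more free arcs than marked interior vertices, or has exactly $d$ of each. In the latter case we call it a \emph{main} path.
\end{itemize}
Let $T_{ij}(x)$ be the total weight of the main paths from $j$ to $i$, and put
\[
\Lambda=\max_{|x|\le\one}\|T(x)\|_F .
\]

Replace every marked vertex by an \emph{amplifier}, a block of $\ell\ge3$ consecutive vertices. Incoming arcs enter its first vertex, and outgoing arcs leave its last. Inside it we place ascending fixed arcs in one of two ways.
\begin{itemize}
\item[] \emph{Type I.} Each vertex is joined to the next with weight $t\ge1$. Put $g=t^{\ell-1}$.
\item[] \emph{Type II.} Each vertex is joined to every later one with weight $t=1$. Put $g=2^{\ell-2}$.
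\end{itemize}
Type II corresponds to Wilkinson's triangular matrix with subdiagonal entries $-1$. In both cases the paths from the first to the last vertex have total weight $g$. The paths between any two vertices of the block have total weight at most $g$.

For the expanded graph, let $N_0$ and $V_0$ contain, in position $(i,j)$, the weights of the ascending and of the descending fixed arcs $j\to i$, respectively. Let the columns of $J$ and $K$ be the coordinate vectors of the heads and of the tails of the free arcs. Define
\begin{equation}\label{eq:net}
L=\begin{bmatrix}I_\mu&0\\ J&I-N_0\end{bmatrix},\qquad
U=\begin{bmatrix}I_\mu&K^T\\ 0&I-V_0\end{bmatrix}.
\end{equation}
Their order is $n\le\mu+\nu\ell$. All entries of $U$ have modulus at most one, and for type II so do those of $L$.

\begin{lemma}\label{lem:net}
For a network of degree $d$, the factors \eqref{eq:net} satisfy $|L||U|=|A|$ and $\chi\le4n^2g$. With $R=2^{\nu+2}n^2t$, we have $a\le R$ and
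\begin{equation}\label{eq:real}
\big|\omega_L-(4g\eps)^d\Lambda\big|\le R\eps\qquad\text{whenever }\chi\eps\le\tfrac14 .
\end{equation}
The pair $(U^T,L^T)$ has the same $\chi$, and it satisfies these estimates with $b$ and $\omega_U$ in place of $a$ and $\omega_L$.
\end{lemma}

\begin{proof}
\emph{The factors.} By (N1), $N_0V_0=V_0^2=0$. Thus
\[
A=\begin{bmatrix}I&K^T\\ J&I-N_0-V_0+JK^T\end{bmatrix}.
\]
The four summands in the last block have disjoint supports, which gives $W=|A|$. By (N2), the entries of $(I-|L-I|)^{-1}$ are at most $g$. Since $G_L\le2(I-|L-I|)^{-1}$, the entries of $G_L$ are at most $2g$. Likewise, $|V_0|^2=0$ shows that those of $G_U$ are at most $2$. Hence $\chi\le4n^2g$. As $L^{-1}$ has an entry equal to $g$, we also have $\chi\ge g$. So $\chi\eps\le1/4$ implies $4g\eps\le1$ and $4n\eps\le1$.

\emph{The first $\mu$ elimination steps.} A perturbation \eqref{eq:E} multiplies each nonzero entry of $A$ by its own factor $1+\theta$, with $|\theta|\le\eps$. After $\mu$ steps, the Schur complement is $\Theta-\widehat M$. Here $\Theta$ is diagonal with entries in $[1-\eps,1+\eps]$, and $\widehat M$ is supported on the arcs. A fixed arc carries its weight times some $1+\theta$. A free arc $e$ carries
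\[
\xi_e=\frac{(1+\theta_1)(1+\theta_2)}{1+\theta_3}-(1+\theta_4),
\]
which ranges over $[-4\eps/(1+\eps),\,4\eps/(1-\eps)]$. Different free arcs involve different entries of $E$. Write $\xi_e=4\eps x_e/(1-\eps)$ if $\xi_e\ge0$, and $\xi_e=4\eps x_e/(1+\eps)$ otherwise. Then $|x|\le\one$, and every such $x$ occurs.

\emph{The remaining steps.} The graph is acyclic, so each leading principal block of $\Theta-\widehat M$ becomes triangular after a symmetric permutation. The pivots are therefore the entries $\Theta_{jj}$. Expand the inverse of the leading block of order $j-1$ in its finite Neumann series. This shows that the $(i,j)$ entry of the perturbed lower factor, for $i>j$, is
\begin{equation}\label{eq:paths}
-\frac1{\Theta_{jj}}\sum_{\text{low paths from $j$ to $i$}}\ 
\frac{\text{product of the entries of $\widehat M$ on the arcs}}{\text{product of the entries of $\Theta$ at the interior vertices}} .
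\end{equation}
Call the \emph{ideal value} of a term its value with $\Theta=I$, with the unperturbed fixed weights, and with $4\eps x_e$ on the free arcs. Each term equals its ideal value times at most $2n$ factors from $[1-\eps,(1-\eps)^{-1}]$. The product of these factors differs from $1$ by at most $4n\eps\le1$.

A low path of the expanded graph is either a single arc inside an amplifier, or lies over a low path of the original network and crosses the amplifiers at its interior vertices completely. This follows because amplifiers consist of consecutive vertices and their arcs ascend. A single amplifier arc reproduces the entry of $L$ with error at most $4nt\eps$.

Now take a low path of the original network with $k$ free arcs and $m$ marked interior vertices. The ideal values of the terms over it have one sign, and they sum to $-(4\eps)^kg^m$ times its weight. There are three cases.
\begin{itemize}
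\item If $k=0$, the path is a single arc, by (N1). It reproduces the entry of $L$ with error at most $4n\eps$.
\item If $k>m$, its contribution has modulus at most $8\eps\le4n\eps$.
\item If it is a main path, it contributes $-(4g\eps)^d$ times its weight, with error at most $4n\eps$.
\end{itemize}
At most $2^\nu$ paths join two vertices of the original network. The entries in the first $\mu$ columns of $L$ change by at most $4n\eps$. Hence every entry of $\Delta L$ is within $2^{\nu+2}nt\eps$ of the corresponding entry of $-(4g\eps)^dT(x)$, padded with zero rows and columns. This proves \eqref{eq:real}. Dividing the entrywise estimate by $\eps$ and letting $\eps\to0$ gives $a\le R$, because $d\ge2$.

\emph{Transposition.} Passing to $(U^T,L^T)$ exchanges and transposes $G_L$ and $G_U$, so $\chi$ is unchanged. The upper factor of $(A+E)^T$ is the transpose of $L+\Delta L$ with its columns multiplied by the pivots. This removes the factor $1/\Theta_{jj}$ from \eqref{eq:paths} and changes the diagonal by at most $\eps$. All the estimates remain valid.
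\end{proof}

We apply the lemma to two networks. In their descriptions, $\Rightarrow$ denotes free arcs and $\to$ denotes fixed arcs.

\begin{example}\label{ex:chain}
Let $B\in[-1,1]^{q\times q}$ be rational and let $m\ge1$. For $1\le s\le m$ and $1\le i,j\le q$, take the arcs
\[
h_{s-1}\Rightarrow u_{s,j}\to w_{s,i}\Rightarrow h_s,\qquad h_m\to o .
\]
The arc $u_{s,j}\to w_{s,i}$ has weight $b_{ij}$, and $h_m\to o$ has weight $1$. Mark all $u_{s,j}$ and $h_1,\dots,h_m$. List the vertices in the increasing order
\[
(h_{m-1},u_{m,*},w_{m,*}),\ \dots,\ (h_1,u_{2,*},w_{2,*}),\ (u_{1,*},w_{1,*}),\ h_m,\ h_0,\ o .
\]
All fixed arcs ascend and no two are consecutive, so (N1) and (N2) hold.

A low path from $w_{s,i}$ ends at $h_m$ and has $2(m-s)+1$ free arcs and $2(m-s)$ marked interior vertices. A low path from $h_0$ ends at $o$ and has $2m$ of each. All other low paths are single arcs. So the network has degree $2m$. The only nonzero entry of $T$ is $\prod_{s=1}^mx_s^TBy_s$, with independent vectors of variables $x_s$ and $y_s$. Thus
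\[
\Lambda=\|B\|_{\infty\to1}^m,\qquad \mu=2qm,\qquad \nu=2qm+m+2 .
\]
\end{example}

\begin{example}\label{ex:quad}
Let $S_1,\dots,S_r\in[-\frac12,\frac12]^{q\times q}$ be rational, and let $S_0=0$. For $1\le s\le r$ and $1\le i,j\le q$, take the arcs
\[
k_s\to v_0\Rightarrow v_j\to u_{s,i}\to w_i\Rightarrow z\to h_s\to o_s .
\]
The arc $v_j\to u_{s,i}$ has weight $(S_s-S_{s-1})_{ij}$, and the other fixed arcs have weight $1$. Mark all $u_{s,i}$ and $h_s$. Use the order
\[
v_0,v_1,\dots,v_q,\ w_1,\dots,w_q,\ z,\ (u_{1,*},h_1,k_1,o_1),\ \dots,\ (u_{r,*},h_r,k_r,o_r).
\]
The descending fixed arcs end at $v_0$ or at some $w_i$, so (N1) holds. The ascending fixed paths are the arcs $v_j\to u_{s,i}$ and the subpaths of $z\to h_s\to o_s$, so (N2) holds.

Apart from single arcs, the low paths are the following.
\begin{itemize}
\item Paths from $u_{s,i}$ to $h_{s'}$ with $s'\ge s$, and from $k_s$ to $u_{s',i}$ with $s'>s$. They have one free arc and no marked interior vertex.
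\item Paths from $k_s$ to $h_{s'}$ with $s'>s$. They have two free arcs and one marked interior vertex.
\item Paths from $k_s$ to $o_s$ through some $u_{s',i}$ with $s'\le s$. They have two of each.
\end{itemize}
So the network has degree $2$. The sum over $s'\le s$ telescopes, and
\[
\Lambda^2=\max_{|x|,|y|\le\one}\ \sum_{s=1}^r(x^TS_sy)^2,\qquad \mu=2q\le\nu .
\]
\end{example}

The smallest case of Example \ref{ex:chain} already shows that the exponent $2$ in Theorem \ref{thm:upper}(i) cannot be lowered.

\begin{theorem}\label{thm:fail}
Let $1\le p<2$ and $0<\tau\le1/4$. There is an order $n$ for which $\omega_L/(a\eps)$ and $\omega_U/(b\eps)$ are both unbounded over the triples $(L,U,\eps)$ with $\chi^p\eps\le\tau$. For $p=1$ one may take $n=11$.
\end{theorem}

\begin{proof}
In Example \ref{ex:chain}, take $q=m=1$ and $B=1$. Use type I amplifiers with $(2-p)(\ell-1)>1$. Then $n=2\ell+5$, $d=2$ and $\Lambda=1$. For $\eps=\tau(4n^2g)^{-p}$, Lemma \ref{lem:net} gives $\chi^p\eps\le\tau$ and
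\[
\frac{\omega_L}{a\eps}\ge\frac{16g^2\eps}{R}-1=\frac{\tau}{8n^2(4n^2)^p}\,t^{(2-p)(\ell-1)-1}-1 .
\]
This tends to infinity with $t$. Transposition gives the statement for $U$. For $p=1$, take $\ell=3$.
\end{proof}

The two examples in full generality show that no other efficient bound can repair this failure.

\begin{theorem}\label{thm:hard}
Fix a rational $\tau\in(0,1/4]$ and a number $\delta\in(0,1/2)$. Each of the following tasks is NP-hard, even for factors with $|L||U|=|A|$.
\begin{itemize}
\item[(i)] For fixed $1\le p<2$ and $\gamma\ge1$, to compute a $\gamma$-tight bound for $L$, or for $U$, when $\chi^p\eps\le\tau$ and all $|l_{ij}|\le1$.
\item[(ii)] To compute a $2^{n^{1-\delta}}$-tight bound for $L$, or for $U$, when $\chi\eps\le\tau$. For $U$ one may also require all $|l_{ij}|\le1$.
\item[(iii)] To compute a $2^{n^{1/2-\delta}}$-tight bound for $L$ when $\chi\eps\le\tau$ and all $|l_{ij}|\le1$.
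\end{itemize}
\end{theorem}

\begin{proof}
We treat $L$. The statements for $U$ follow by passing to $(U^T,L^T)$, whose multipliers have modulus at most one. In each reduction we may assume that the instance is larger than any fixed size.

(i) Take a system as in (F3), with $m$ equations, $q$ variables and gap parameter $\delta_0$. Following the decoupling used by Khot and Naor \cite{KN}, let
\[
Q(x,y,z)=\sum_kz_k\,x^TQ_ky
\]
be the symmetric trilinear form for which $Q(x,x,x)$ is the advantage. Each equation containing $x_k$ contributes $\pm1/(6m)$ to two symmetric off-diagonal entries of $Q_k$. If $x_k$ occurs in $m_k\ge1$ equations, list $m_k$ copies of $3mQ_k/m_k$. This gives $r=3m$ matrices $S_s$ with entries in $[-\frac12,\frac12]$. For $|x|,|y|\le\one$,
\[
|x^TS_sy|\le1,\qquad \frac1r\sum_s|x^TS_sy|=\max_{|z|\le\one}Q(x,y,z).
\]

Apply Example \ref{ex:quad} to these matrices. If the maximum advantage is at least $1-\delta_0$, the Cauchy--Schwarz inequality gives $\Lambda^2\ge r(1-\delta_0)^2$. Suppose it is at most $\delta_0$. The polynomial $Q(x,x,x)$ is odd and affine in each variable, so its modulus is at most $\delta_0$ on the whole cube. The identity
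\[
Q(x,y,z)=\frac1{48}\sum_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\,Q(w_\sigma,w_\sigma,w_\sigma),\qquad w_\sigma=\sigma_1x+\sigma_2y+\sigma_3z,
\]
then gives $|Q(x,y,z)|\le9\delta_0/2$ for $|x|,|y|,|z|\le\one$. Hence $\Lambda^2\le5r\delta_0$.

Use type II amplifiers with $\ell=\nu^2$, so that $n\le2\nu^3$ and $4g=2^\ell$. Choose a rational $p'\in(p,2)$, and put $\eps=2^{-\lceil p'\ell\rceil}$. As $\nu\to\infty$,
\[
\chi^p\eps\le n^{2p}2^{-(p'-p)\ell}\to0,\qquad
\frac{R\eps}{(4g\eps)^2}\le2^{\nu+3}n^22^{-(2-p')\ell}\to0 .
\]
By \eqref{eq:real}, $\omega_L/(4g\eps)^2=\Lambda+o(1)$. If $\delta_0$ is small enough in terms of $\gamma$, a $\gamma$-tight bound therefore distinguishes the two cases. The construction takes polynomial time.

(ii) and (iii). Let $M\ne0$ be an instance of (F2) with $q$ columns. Let $B$ be $M^TM$ divided by the largest modulus of its entries, so that $\|B\|_{\infty\to1}\ge1$. Since $\|M^TM\|_{\infty\to1}=\|M\|_{\infty\to2}^2$, approximating $\|B\|_{\infty\to1}$ within the factor $3/2<\pi/2$ is NP-hard.

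Use Example \ref{ex:chain} with $m=q^{\lceil2/\delta\rceil}$, and put $k=\nu\lceil\log_2\nu\rceil^2$. For (ii), take type I amplifiers with $\ell=3$ and $t=2^k$; then $n\le4\nu$. For (iii), take type II amplifiers with $\ell=k+2$; then $n=O(\nu^2\log^2\nu)$. In both cases $t/g=2^{-k}$. Set $\eps=\tau/(4n^2g)$. The instance has polynomial size, $\chi\eps\le\tau$, and
\[
\frac{R\eps}{(4g\eps)^{2m}}=2^{\nu-k}\tau\Big(\frac{n^2}\tau\Big)^{2m}\le2^{O(\nu\log\nu)-k}\to0 .
\]
Thus \eqref{eq:real} gives
\[
\omega_L=(1+o(1))\,(\tau/n^2)^{2m}\,\|B\|_{\infty\to1}^m .
\]
A $\gamma$-tight bound therefore determines $\|B\|_{\infty\to1}$ within the factor $(2\gamma)^{1/m}$. For the values of $\gamma$ in (ii) and (iii), $\log_2\gamma=O(\nu^{1-\delta})$. Since $\nu\le5qm$,
\[
\frac{\log_2\gamma}{m}=O(qm^{-\delta})=O(1/q).
\]
So the factor is below $3/2$ for large $q$, which completes the proof.
\end{proof}

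\begin{remark}
Parts (ii) and (iii) also hold when the error is measured by any norm that is within polynomial factors of the Frobenius norm, since such factors can be absorbed by changing $\delta$. This includes the largest entry, for which the first-order bounds of \cite{LW} are exact. Because $|L||U|=|A|$ in our instances, Theorems \ref{thm:fail} and \ref{thm:hard} apply as well to ordinary relative perturbations $|E|\le\eps|A|$.
\end{remark}

\section{CONCLUDING REMARKS}

The componentwise LU bounds of Li and Wei can be improved by a factor of order $n$, to within about $\sqrt{\pi/2}$ of the worst case when $\chi^2\eps$ is small. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method does better. Their first-order constants cannot be carried over to the condition of Chang and Stehl\'e, and under that condition the best tractable tightness factor has logarithm $n^{1+o(1)}$, in the sense of Table 1. For $L$ under partial pivoting, the exponent $1$ is replaced by $1/2$.

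One gap remains. For $1<p<2$ we exclude constant factors and achieve polynomial ones, but we do not determine the order of growth in between. We also stress that our results concern the worst case over the class \eqref{eq:E}. They do not assert that the rounding errors of a particular computation attain it.

\end{document}
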